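# Generic Minimal Complexity Mappings Are Unique up to Linear Symmetries for Every Fully Supported Source

Claude

*Autonomous unpublished manuscript*

## Abstract

How many networks of least depth carry one distribution to another? For invertible Leaky ReLU networks, Galanti, Wolf and Benaim (2018) bounded this number by the number of density preserving mappings (DPMs) of twice the depth, assuming that all such networks are identifiable. We show that the assumption is false. We also show that in dimension at least three the bound holds without it, but that its right-hand side is infinite in natural cases.

We then determine the number itself, again in dimension at least three. Fix any source distribution that gives positive mass to every open cone. It may be singular or discrete. For almost every target network, the exact mappings of minimal complexity are in bijection with the linear symmetries of the source. DPMs of depth zero thus replace DPMs of twice the depth, and the count becomes exact. If the source gives no mass to hyperplanes, every minimal mapping of small discrepancy $\epsilon_0$ is within $O(\epsilon_0)$ of an exact one, with no prior bound on its weights. When the discrepancy is continuous in the weights, the covering number studied by Galanti et al. is therefore exactly one for small $\epsilon_0$.

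## 1 Introduction

Methods such as DiscoGAN (Kim et al., 2017) and CycleGAN (Zhu et al., 2017) learn to translate between two domains without seeing a matched pair. Their objectives require the translated samples to follow the right distribution and the translation to be invertible. Both requirements remain satisfied if the inputs are first rearranged by a bijection that preserves their distribution. Something else must therefore select the translation.

Galanti, Wolf and Benaim (2018), henceforth GWB, proposed that depth does so: among the networks that match the distributions, the shallowest should be essentially unique. Their main theorem bounds the number of these networks by the number of DPMs of twice the depth. Two steps separate this theorem from uniqueness. It assumes that Leaky ReLU networks are identifiable, which GWB leave open, and it is useful only if DPMs are rare, which they support experimentally.

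Neither step can be completed as stated. We nevertheless prove uniqueness, up to linear symmetries, for every fully supported source and almost every target network. The source may have many nonlinear DPMs. The point is that composing a generic network with any of them strictly increases its complexity.

Secs. 2 and 3 fix the setting and give counterexamples to identifiability. Sec. 4 presents the two counting theorems, and Sec. 5 relates them to earlier work. Formal statements and complete proofs are in the appendices.

## 2 The Unsupervised Alignment Problem

The two domains are given by probability distributions $D_A,D_B$ on $\mathbb R^M$. We write $f\circ D$ for the law of $f(x)$ when $x\sim D$. An unknown target $y$ satisfies $y\circ D_A\approx D_B$, and the learner looks for $h$ with $\operatorname{disc}(h\circ D_A,D_B)\le\epsilon_0$.

For a loss $\ell$, GWB use the discrepancy
$$\operatorname{disc}_\ell(D_1,D_2)=\sup_{c_1,c_2}\big|\mathbb E_{D_1}\ell(c_1(x),c_2(x))-\mathbb E_{D_2}\ell(c_1(x),c_2(x))\big|,$$
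where $c_1,c_2$ range over the networks of Sec. 3.1. These networks form a group, so $\operatorname{disc}_\ell$ is unchanged when one network is applied to both arguments. Our running example is the *truncated loss* $\ell(p,q)=\min(1,\|p-q\|)$. For a homogeneous loss, such as the squared loss, rescaling $c_1,c_2$ shows that the discrepancy is always $0$ or $\infty$.

Our main theorem needs only the following property.

**Definition 1.** A pseudometric $\operatorname{disc}$ on distributions is *discriminating* if for each $\varphi\in C_c^\infty(\mathbb R^M)$ there is a constant $C_\varphi$ such that $|\int\varphi\,dD_1-\int\varphi\,dD_2|\le C_\varphi\operatorname{disc}(D_1,D_2)$ for all $D_1,D_2$.

Total variation and the Wasserstein-1 distance are discriminating. So is $\operatorname{disc}_\ell$ for the truncated loss (Lem. 1).

## 3 Complexity and Identifiability

### 3.1 A Complexity Measure for Functions

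We keep the model of GWB. Let $\sigma$ be the coordinatewise Leaky ReLU with negative slope $0<a\ne1$. A *tuple of depth $n$* is a list $W=(W_{n+1},\dots,W_1)$ of invertible $M\times M$ matrices. It defines the partial maps and the network
$$F_i[W]=W_i\circ\sigma\circ\cdots\circ\sigma\circ W_1,\qquad F[W]=F_{n+1}[W].$$
The complexity $C(f)$ is the least depth of a tuple that represents $f$, and such a tuple is a *minimal decomposition*. Since $\sigma^{-1}(z)=-\sigma(-z/a)$, we have $C(f^{-1})=C(f)$.

An *invariant* is a permutation matrix times a positive diagonal matrix. Invariants commute with $\sigma$. Two tuples are *equivalent* if $W_i'=\tau_iW_i\tau_{i-1}^{-1}$ for invariants $\tau_1,\dots,\tau_n$, where $\tau_0=\tau_{n+1}=I$. A function is *identifiable* if all its minimal decompositions are equivalent.

We say that $\operatorname{disc}$ is *continuous at $D$* if, for every tuple $W$, we have $\operatorname{disc}(F[W']\circ D,F[W]\circ D)\to0$ as $W'\to W$.

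GWB make three assumptions:

1. Every network is identifiable.
2. Minimal decompositions are dense among the tuples of each depth.
3. The discrepancy is continuous in the weights.

### 3.2 Two Illustrative Examples

**The first two assumptions never hold together.** Let $M\ge2$ and $J=\operatorname{diag}(1,-1,\dots,-1)$. The identity $\sigma(-\sigma(t))=-at$ gives
$$F[I,J,I](x)=F[J,J,J](x)=(\sigma(\sigma(x_1)),-ax_2,\dots,-ax_M).$$
The Jacobian determinant of this function takes exactly two values. At depth zero it would take one value, and at depth one it would take $M+1$. Both decompositions are therefore minimal. They are inequivalent because $J$ is not an invariant, so the first assumption fails. For $M=1$, the function $F[w_3,w_2,w_1]$ is linear whenever $w_2<0$, so the second fails.

**In the plane, identifiability fails on an open set.** Let $M=2$, and put $g_P=P^{-1}\circ\sigma\circ P$ and $Z_P=\{x:(Px)_1(Px)_2\le0\}$. The map $g_P$ preserves each of the two sectors of $Z_P$, and it is multiplication by a positive scalar on each of the other two sectors. Hence $g_P$ and $g_Q$ commute if $Z_P\cap Z_Q=\{0\}$. This condition is open, and it holds when $P=I$ and $Q$ has rows $(2,-1)$ and $(1,-2)$.

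The composition is nonlinear along eight rays, so it has complexity two. Its two orderings give inequivalent decompositions. Every network of depth two is a linear map composed with $g_{W_2W_1}\circ g_{W_1}$, so an open set of tuples is affected. We therefore work with $M\ge3$.

## 4 Counting Minimal Complexity Mappings

The next two definitions are those of GWB.

**Definition 2.** $\operatorname{DPM}_\epsilon(D;k)$ is the set of networks $\Pi$ with $C(\Pi)=k$ and $\operatorname{disc}(\Pi\circ D,D)\le\epsilon$. The number $C^{\epsilon_0}_{A,B}$ is the least complexity of a network $h$ with $\operatorname{disc}(h\circ D_A,D_B)\le\epsilon_0$. The set of such networks of least complexity is $H_{\epsilon_0}(A,B)$.

**Definition 3.** We write $f\sim^D_\epsilon g$ if $f$ and $g$ have minimal decompositions $W,W'$ of the same depth $n$ such that $\operatorname{disc}(F_i[W]\circ D,F_i[W']\circ D)\le\epsilon$ for all $i\le n+1$. The covering number $\mathrm N(\mathcal U,\sim)$ is the least number of classes in a partition of $\mathcal U$ into classes of pairwise related elements.

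Under their three assumptions, and for $0<\epsilon_2<\epsilon_1-4\epsilon_0$, the main theorem of GWB states that
$$\mathrm N\big(H_{\epsilon_0}(A,B),\sim^{D_A}_{\epsilon_1}\big)\le\lim_{\epsilon\to0}\ \min_{D\in\{D_A,D_B\}}\mathrm N\big(\operatorname{DPM}_{2\epsilon_0+\epsilon}(D;2C^{\epsilon_0}_{A,B}),\sim^D_{\epsilon_2}\big).\tag{1}$$

Let $\operatorname{Sym}(D)$ be the group of invertible matrices $L$ with $L\circ D=D$. These are the exact DPMs of complexity zero. Our main result shows that they are the only DPMs that matter.

**Theorem 1 (Informal).** *Let $M\ge3$, and let $D_A$ give positive mass to every nonempty open cone. For almost every network $y$ of depth $n$, the least complexity of a mapping from $D_A$ to $D_B=y\circ D_A$ is $n$, and the mappings of this complexity are exactly*
$$\{y\circ L:\ L\in\operatorname{Sym}(D_A)\}.$$
*Suppose also that $D_A$ gives no mass to hyperplanes and that the discrepancy is discriminating. Then, for small $\epsilon_0$, every member of $H_{\epsilon_0}(A,B)$ is within $O(\epsilon_0)$ of one of these mappings. If the discrepancy is continuous at $D_A$, then for every $\epsilon_1>0$ and all sufficiently small $\epsilon_0$,*
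$$\mathrm N\big(H_{\epsilon_0}(A,B),\sim^{D_A}_{\epsilon_1}\big)=1.$$

*Proof.* See Appendix D.

The relation of Def. 3 compares only the distributions of the activations. Thm. 1 also controls the weights, and hence the image of every individual sample. In particular, if $D_A$ has no nontrivial linear symmetry, every minimal mapping approximates the target.

The second theorem concerns arbitrary pairs of domains.

**Theorem 2 (Informal).** *For $M\ge3$, Eq. 1 holds under the continuity assumption alone, with $\epsilon_1-2\epsilon_0$ in place of $\epsilon_1-4\epsilon_0$ and with DPMs of arbitrarily small discrepancy. However, for the truncated loss and distributions with densities, its right-hand side is infinite whenever $C^{\epsilon_0}_{A,B}\ge1$ and $\epsilon_2<1$.*

*Proof.* See Appendix E.

Thus, for the truncated loss, any positive source density, almost every target and small $\epsilon_0$, Eq. 1 gives the bound $\infty$, while Thm. 1 gives the value $1$.

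Minimality and genericity are both needed in Thm. 1. Let $D_A=\sigma^{-1}\circ\gamma$ for a standard Gaussian $\gamma$. Then $\Pi=\sigma^{-1}\circ(-I)\circ\sigma$ is a nonlinear exact DPM. For every $y$ of depth $n$, the mapping $y\circ\Pi$ is a further exact solution, of complexity at most $n+2$. For the special target $y=\sigma$, it equals $-\sigma$ and has the same complexity as $y$. Some support condition is needed as well, since a network with positive weights is linear on the positive orthant.

The proof of Thm. 1 has three steps. First, for an arbitrary measure of full support, there is a countable family of hyperplanes with the following property: if the determinant of a measure preserving piecewise linear map jumps across a hyperplane, then that hyperplane or its image is in the family. Second, the hyperplanes of a generic target avoid this family, so every competitor must encode them in its own weights. Counting transcendence degrees shows that this uses up all of the competitor's parameters. The competitor is thus generic too, and approximate competitors cannot degenerate. Third, two generic solutions are matched one layer at a time.

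## 5 Discussion

Galanti et al. (2021) bound the risk of a learned mapping in terms of its distance from the other solutions of low discrepancy, a quantity that they estimate empirically. Thm. 1 bounds this distance, modulo linear symmetries, in the model of GWB. Moriakov et al. (2020) describe the unrestricted exact solutions as a principal homogeneous space of the group of measure preserving automorphisms, and Xi and Bloem-Reddy (2023) give a related description for generative models. Thm. 1 identifies the part of this space that has least depth. Other routes to uniqueness use linear mappings (Gulrajani and Hashimoto, 2022), several pairs of distributions (Shrestha and Fu, 2024), or a sparse Jacobian and one matched sample (Shrestha et al., 2026).

The closest results on identifying a mapping from a distribution are those of Kivva et al. (2022) and Wu (2026). They identify piecewise affine generators with Gaussian mixture inputs up to affine maps, and Wu also studies stability under margin conditions. They allow an unknown input mixture and more general mappings than we do, but their proofs rest on analytic continuation of the density. Our source needs no density.

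Identifying the weights of a ReLU network from its *function* has been studied by Rolnick and Kording (2020), Phuong and Lampert (2020), Bona-Pellissier et al. (2023) and Grigsby et al. (2023). Grillo and Montúfar (2026) obtain an open set of identifiable parameters whenever the input and hidden widths are at least two, and they exhibit minimal networks that are not identifiable. From this literature we take the idea of recognizing the first layer by its unbent hyperplanes. The passage from generic competitors to arbitrary ones also appears in the work of Grillo and Montúfar. In our problem the function is not observed, and a singular distribution need not show where it bends.

We also use three classical ideas. Lem. 4 borrows an argument from the closed subgroup theorem of von Neumann and Cartan. Lem. 5 is a flux balance of Rankine–Hugoniot type. Lem. 7 is a sequential form of the fact that a place which preserves transcendence degree is an isomorphism.

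## 6 Conclusion

For a fully supported source and a generic target, minimal depth removes all ambiguity except the linear symmetries of the source. This requires neither an identifiability assumption nor a scarcity of DPMs.

The result has limitations. The exceptional set of targets depends on the source, and the constant in the stability bound is obtained by compactness and is not explicit. As in GWB, the networks are invertible and have no biases. Explicit constants, and sources that occupy only some directions, are left open.

## A Formal Statement of the Results

Hyperplanes pass through the origin unless they are called affine. For tuples of equal depth, $\|W'-W\|=\max_i\|W_i'-W_i\|$.

**Theorem 1.** *Let $M\ge3$, and let $D_A$ give positive mass to every nonempty open cone. There is a countable field $\mathbb F\subset\mathbb R$, depending only on $D_A$ and $a$, with the following property. Let $W$ be a tuple of depth $n\ge1$ whose entries are algebraically independent over $\mathbb F$, and let $y=F[W]$.*

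*(a) If $W'$ has depth at most $n$ and $F[W']\circ D_A=y\circ D_A$, then $W'$ has depth $n$ and is equivalent to $(W_{n+1},\dots,W_2,W_1L)$ for some $L\in\operatorname{Sym}(D_A)$.*

*(b) Suppose also that $D_A$ gives no mass to hyperplanes and that $\operatorname{disc}$ is discriminating. There is $c>0$, depending on $D_A$, $a$, $W$ and $\operatorname{disc}$, such that the following holds whenever $0<\epsilon_0\le1/c$ and $\operatorname{disc}(y\circ D_A,D_B)\le\epsilon_0$. We have $C^{\epsilon_0}_{A,B}=n$, and every $h\in H_{\epsilon_0}(A,B)$ satisfies*
$$h\circ L=F[W'],\qquad\|W'-W\|\le c\epsilon_0\tag{2}$$
*for some $L\in\operatorname{Sym}(D_A)$ and some tuple $W'$. Moreover,*
$$\mathrm N\big(H_{\epsilon_0}(A,B),\sim^{D_A}_{\epsilon_1}\big)=1\quad\text{for every }\epsilon_1\ge2\omega(c\epsilon_0),$$
*where*
$$\omega(t)=\sup\{\operatorname{disc}(F_i[W']\circ D_A,F_i[W]\circ D_A):\ i\le n+1,\ \|W'-W\|\le t\}.$$

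The excluded tuples lie in countably many algebraic hypersurfaces, so they form a null and meagre set. If $\operatorname{disc}$ is continuous at $D_A$, then $\omega(t)\to0$ as $t\to0$. For the Wasserstein-1 distance and a source with a finite first moment, $\omega(t)=O(t)$.

**Corollary 1 (Generic identifiability).** *For $M\ge3$, almost every tuple $W$ of each depth is a minimal decomposition of an identifiable function.*

*Proof.* Depth zero is trivial. Otherwise, apply Thm. 1(a) with a Gaussian source. If $F[W']=y$, then $y\circ L=y$, so $L=I$. ∎

**Theorem 2.** *Let $M\ge3$ and $\operatorname{disc}=\operatorname{disc}_\ell$.*

*(a) Suppose that $\operatorname{disc}$ is continuous at $D_A$ and $D_B$, and that $n=C^{\epsilon_0}_{A,B}$ is finite. For all $\epsilon>0$ and $0<\epsilon_2<\epsilon_1-2\epsilon_0$,*
$$\mathrm N\big(H_{\epsilon_0}(A,B),\sim^{D_A}_{\epsilon_1}\big)\le\min_{D\in\{D_A,D_B\}}\mathrm N\big(\operatorname{DPM}_\epsilon(D;2n),\sim^D_{\epsilon_2}\big).$$

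*(b) If $\ell$ is the truncated loss and $D$ has a density, then $\mathrm N(\operatorname{DPM}_\epsilon(D;2n),\sim^D_{\epsilon_2})=\infty$ for all $n\ge1$, $\epsilon>0$ and $0<\epsilon_2<1$.*

## B Summary of Notation

**The smoothed source.** Let $\mu$ be the law of $Rx$, where $x\sim D_A$ and $R$ is an independent exponential variable. Under the hypothesis of Thm. 1, $\mu$ gives positive mass to every nonempty open set. If $D_A$ gives no mass to hyperplanes, then $\mu$ gives no mass to affine hyperplanes. Networks are positively homogeneous, so equality and weak convergence of images of $D_A$ imply the same for images of $\mu$.

**Inverse networks.** The map $\sigma^{-1}$ is the Leaky ReLU with slope $b=1/a$. We write $G[V]$ for the network with tuple $V$ and activation $\sigma^{-1}$. Thus
$$F[W]^{-1}=G[V],\qquad V_i=W_{n+2-i}^{-1}.$$
This correspondence is a diffeomorphism, and it preserves equivalence and algebraic independence.

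**Walls and cells.** Normals to hyperplanes are row vectors, and $e_j$ is the $j$th standard row vector. A *pattern* $s=(\Lambda_1,\dots,\Lambda_n)$ is a list of diagonal matrices with diagonal entries in $\{1,b\}$. For $i\le n$ and $j\le M$, put
$$\nu_{s,i,j}(V)=e_jV_i\Lambda_{i-1}V_{i-1}\cdots\Lambda_1V_1,\qquad L_s(V)=V_{n+1}\Lambda_nV_n\cdots\Lambda_1V_1.$$
The hyperplanes $\ker\nu_{s,i,j}(V)$ are the *walls*. The *cell* $P_s(V)$ is the possibly empty open cone on which $\nu_{s,i,j}(V)$ is positive if $(\Lambda_i)_{jj}=1$ and negative otherwise, for all $i,j$. On this cell, neuron $(i,j)$ has preactivation $\nu_{s,i,j}(V)z$, and $G[V]=L_s(V)$.

**Creases.** Let a hyperplane $S$ meet an open ball $O$. A *crease* is a map on $O$ that equals invertible matrices $L^+$ and $L^-$ on the two sides of $S$, where $L^+=L^-$ on $S$ and $\det L^-/\det L^+$ is positive and different from $1$. We say that it goes *from* $S$ *to* $S'=L^\pm S$. Normals $\nu,\nu'$ of $S,S'$ can be oriented so that
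$$\nu'L^\pm=c^\pm\nu,\qquad c^\pm>0,\qquad c^+\ne c^-.\tag{3}$$
A crease $\phi$ *preserves $\mu$* if $\mu(\phi(Z))=\mu(Z)$ for every Borel set $Z\subset O$.

**Infinitesimal symmetries.** For an open set $O$, let $\mathfrak g(O)$ be the linear space of matrices $X$ such that
$$\int\nabla\varphi(x)\cdot Xx\,d\mu(x)=0\quad\text{for all }\varphi\in C_c^\infty(O).$$
A point $x$ of $S=\ker\nu$ is *flat* if some neighborhood $O$ of $x$ and some $X\in\mathfrak g(O)$ satisfy $\nu Xx\ne0$. The flat points form a relatively open subset of $S$.

## C Lemmas

Sec. C.1 treats the truncated loss. Sec. C.2 contains the measure theoretic part of the argument, and Sec. C.3 contains the algebraic part.

### C.1 Properties of Discrepancies

**Lemma 1.** *For the truncated loss and $M\ge3$, $\operatorname{disc}_\ell$ is discriminating, and it is continuous at every distribution with a density.*

*Proof.* Take $c_1=\sigma\circ T$ and $c_2=T$, and let $T$ tend to the matrix whose first row is $-w/|1-a|$ and whose other rows vanish. By dominated convergence, for every row vector $w$, the integrals of $\min(1,(wx)_+)$ under two distributions differ by at most their discrepancy.

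For $\varphi\in C_c^\infty$, Fourier inversion in polar coordinates gives, with a suitable normalization of $\hat\varphi$,
$$\varphi(x)=\int_{\|w\|=1}\psi_w(wx)\,dw,\qquad\psi_w(t)=\int_0^\infty r^{M-1}\hat\varphi(rw)e^{irt}\,dr.$$
We have $\psi_w'(\pm\infty)=0$, and three integrations by parts give $|\psi_w''(t)|\le C(1+|t|)^{-3}$ uniformly in $w$. Consequently,
$$\psi_w(q)=\psi_w(0)-\sum_\pm\int_0^\infty t\,\psi_w''(\pm t)\min\big(1,(\pm q/t)_+\big)\,dt.$$
Up to a constant, $\varphi$ is therefore a mixture of the functions above with finite total weight. This proves the first claim.

The discrepancy is at most the total variation distance. If $D$ has a continuous density, the density of $F[W']\circ D$ converges almost everywhere to that of $F[W]\circ D$ as $W'\to W$. Scheffé's lemma then gives convergence in total variation. Approximation in $L^1$ extends this to all densities. ∎

### C.2 Properties of Measure Preserving Creases

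Lems. 2–4 use only that $\mu$ is a finite measure of full support.

**Lemma 2.** *Let $x$ be a flat point of $S=\ker\nu$. There are a neighborhood $O$ of $x$ and a measure $m$ of full support on $S\cap O$ such that, for every $\varphi\in C_c(O)$ and both signs,*
$$\lim_{t\downarrow0}\frac1t\int_{0<\pm\nu z<t}\varphi(z)\,d\mu(z)=\int\varphi\,dm.$$

*Proof.* Let $X$ witness flatness. The map $(r,z)\mapsto e^{rX}z$, with $z\in S$, is a diffeomorphism from a small product neighborhood of $(0,x)$ onto a neighborhood $O$ of $x$. We take it so small that $\nu X$ is bounded away from zero on $O$.

In these coordinates, the distributional derivative of $\mu$ in $r$ vanishes. Hence $\mu=dr\otimes m_0$, and $m_0$ has full support because $\mu$ does. For fixed $z$, the condition $0<\pm\nu e^{rX}z<t$ defines an interval with endpoint $0$ and length $t/|\nu Xz|+o(t)$, uniformly on compact sets. Take $dm=|\nu Xz|^{-1}dm_0$. ∎

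**Lemma 3.** *There is a countable set $\mathcal E_0$ of hyperplanes with the following property. Let $S\notin\mathcal E_0$ meet a ball $O$, and let $O^+$ be a component of $O\setminus S$. If some $X\in\mathfrak g(O^+)$ satisfies $XS\not\subset S$, then the flat points of $S$ are dense in $S\cap O$.*

*Proof.* Suppose that the assertion fails for uncountably many $S$. For each of them, shrink $O$ to a ball with rational center and radius that meets $S$ and contains no flat point of $S$. Uncountably many $S$ then share one ball $O$. Write $O_S^+=O\cap\{\nu_S>0\}$ with a unit normal $\nu_S$, and let $X_S$ be the corresponding matrix.

One of the pairs $(\nu_S,X_S)$ is a limit of others. Fix a compact ball inside $O$ that is centered on this $S$. Take $S'\ne S$ whose pair is sufficiently close. Then $X_SS'\not\subset S'$ and $X_{S'}S\not\subset S$, since these are open conditions.

Choose $x\in S\setminus S'$ in the compact ball. If $\nu_{S'}x>0$, then $S$ meets $O^+_{S'}$. If $\nu_{S'}x<0$, a short move from $x$ in the direction $\nu_S$ reaches $S'$, so $S'$ meets $O_S^+$.

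In the first case, the linear form $\nu_SX_{S'}$ does not vanish identically on $S$. It is therefore nonzero at some point of $S\cap O^+_{S'}$, and this point is flat. In the second case, the same argument gives a flat point of $S'$ in $O$. Both are contradictions. ∎

**Lemma 4.** *There is a countable set $\mathcal E\supset\mathcal E_0$ of hyperplanes such that every $\mu$-preserving crease from $S$ to $S'$ has $S\in\mathcal E$ or $S'\in\mathcal E$.*

*Proof.* Consider the $\mu$-preserving creases with $S,S'\notin\mathcal E_0$. It suffices to show that only countably many $S$ occur, since these can be added to $\mathcal E_0$.

Suppose otherwise, and choose one crease for each $S$. After shrinking, uncountably many of them are defined on one ball $O$. One of these, $\phi$, with data $(\nu,L^+,L^-)$, is then a limit of others, with data $(\nu_k,L_k^+,L_k^-)$ and hyperplanes $S_k\ne S$. Here $\phi=L^\pm$ on $O^\pm=O\cap\{\pm\nu>0\}$.

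**Part 1: the matrices $T_k^\pm=(L^\pm)^{-1}L_k^\pm$ lie in $\exp\mathfrak g(O^\pm)$ for large $k$.** We treat the sign $+$. For each $\varphi\in C_c^\infty(O^+)$ and large $k$, the function $\varphi\circ T_k^+$ is supported in $O\cap\{\nu_k>0\}$. Both creases preserve $\mu$, so
$$\int\varphi\circ T_k^+\,d\mu=\int\varphi\circ(L^+)^{-1}\,d\mu=\int\varphi\,d\mu.$$
Since $T_k^+\to I$, the inverse function theorem gives $T_k^+=e^{Y_k}e^{Z_k}$, where $Y_k\in\mathfrak g(O^+)$ and $Z_k\in\mathfrak g(O^+)^\perp$ both tend to zero.

For large $k$, the integral of $\varphi\circ e^{tY_k}$ has zero derivative for $t\in[0,1]$. With $\varphi_k=\varphi\circ e^{Y_k}$, it follows that
$$\int(\varphi_k\circ e^{Z_k}-\varphi_k)\,d\mu=0.$$
If $Z_k\ne0$ infinitely often, pass to a subsequence on which $Z_k/\|Z_k\|\to Z$. Dividing by $\|Z_k\|$ and taking limits gives $Z\in\mathfrak g(O^+)$. This is impossible for a unit vector of the orthogonal complement.

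**Part 2: there is a flat point of $S$ whose image is a flat point of $S'$.** Suppose that all elements of $\mathfrak g(O^+)$ and $\mathfrak g(O^-)$ preserve $S$. By Part 1, $L_k^\pm S=S'$, so $\nu'L_k^\pm=c_k^\pm\nu$, where $c_k^\pm$ tends to the constant $c^\pm$ of Eq. 3. As $L_k^+=L_k^-$ on $S_k$, the form $(c_k^+-c_k^-)\nu$ vanishes on $S_k$. For large $k$ this forces $S_k=S$, a contradiction.

Hence, for one sign, say $+$, some $X\in\mathfrak g(O^+)$ does not preserve $S$. Then $L^+X(L^+)^{-1}\in\mathfrak g(L^+O^+)$ does not preserve $S'$. The set $L^+O^+$ contains a half-ball around each point of $\phi(S\cap O)$. By Lem. 3, the flat points are open and dense both in $S\cap O$ and in $\phi(S\cap O)$. This gives the required point $x$.

**Part 3: the contradiction.** Take a continuous $\varphi\ge0$, supported near $x$, with $\varphi(x)>0$. By Eq. 3,
$$\int_{0<\pm\nu z<t}\varphi\,d\mu=\int_{0<\pm\nu'z<c^\pm t}\varphi\circ\phi^{-1}\,d\mu.$$
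Apply Lem. 2 at $x$ and at $\phi(x)$. It gives $0<\int\varphi\,dm=c^\pm\int\varphi\circ\phi^{-1}\,dm'$ for both signs. Hence $c^+=c^-$, contrary to Eq. 3. ∎

Let $\mathcal T$ be the class of compactly supported Lipschitz functions that are $C^1$ off finitely many affine hyperplanes. It is closed under precomposition with networks.

**Lemma 5.** *Suppose that $\mu$ gives no mass to affine hyperplanes. Let $S=\ker\nu\notin\mathcal E_0$ meet a ball $O$, and let $\eta(x)=Y^\pm x$ on $O^\pm=O\cap\{\pm\nu>0\}$. If $\int\nabla\psi\cdot\eta\,d\mu=0$ for every $\psi\in\mathcal T$ supported in $O$, then $\nu Y^+=\nu Y^-$ on $S$.*

*Proof.* We have $Y^\pm\in\mathfrak g(O^\pm)$. If both matrices preserve $S$, both forms vanish on $S$. Otherwise, Lem. 3 provides a flat point. Use $\psi(z)=\varphi(z)(1-|\nu z|/t)_+$, with $\varphi$ smooth and supported near that point, and let $t\downarrow0$. The term containing $\nabla\varphi$ tends to zero, and Lem. 2 gives
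$$\int\varphi(z)\,\nu(Y^--Y^+)z\,dm(z)=0.$$
Since $m$ has full support, the linear form $\nu(Y^--Y^+)$ vanishes on an open subset of $S$, and hence on $S$. ∎

### C.3 Properties of Generic Networks

For each $E\in\mathcal E$, fix a normal $\xi_E$. **The field $\mathbb F$ of Thm. 1 is generated by $a$ and the coordinates of these normals.**

Let $\mathcal E_1$ be the set of hyperplanes $E$ such that some $\mu$-preserving crease goes from $E$ to a hyperplane outside $\mathcal E$. By Lem. 4, $\mathcal E_1\subset\mathcal E$.

Call a tuple $V$ *generic* if the entries of $V_2,\dots,V_{n+1}$ are algebraically independent over $\mathbb F$. The first matrix may be any invertible matrix.

**Lemma 6.** *Let $V$ be generic of depth $n\ge1$.*

*(a) The zero set of each neuron of $G[V]$ has dimension $M-1$. Near each of its points, outside a subset of dimension at most $M-2$, the map $G[V]$ is a crease. Its determinant on the side where the neuron is negative is $b$ times its determinant on the other side.*

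*(b) Each of these creases goes to a hyperplane outside $\mathcal E$.*

*(c) Let $\alpha,\alpha'$ be nonzero rows over $\mathbb F(V_3,\dots,V_{n+1})$. Let $\Lambda,\Lambda'$ be non-proportional diagonal matrices with diagonal entries in $\{1,b\}$. Then $\alpha V_2\Lambda$ and $\alpha'V_2\Lambda'$ are not proportional.*

*Proof.* (a) The zero set is the preimage of a hyperplane under a piecewise linear homeomorphism. Suppose that the zero sets of distinct neurons $(i,j)$ and $(i',j')$, with $i\ge i'$, share a piece of dimension $M-1$. Then some forms $\nu_{s,i,j}$ and $\nu_{s',i',j'}$ are proportional. For $i=1$, this contradicts the invertibility of $V_1$. For $i\ge2$, cancel $V_1$. The row $e_jV_i$ is then proportional to a row over the field generated by $\mathbb F$ and the other entries of $V_2,\dots,V_{n+1}$, which contradicts genericity. Near a point where only one neuron vanishes, only one entry of the pattern changes. This proves (a).

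(b) The final hyperplane of the crease has a normal $\beta V_{n+1}^{-1}$, where $\beta$ is a row over $\mathbb F(V_2,\dots,V_n)$. The entries of $\xi_EV_{n+1}$ are algebraically independent over this field, so $\xi_EV_{n+1}$ is not proportional to $\beta$.

(c) If $\alpha,\alpha'$ are linearly independent, then the $2M$ entries of $\alpha V_2$ and $\alpha'V_2$ are algebraically independent over $\mathbb F$, and the claim follows. If $\alpha,\alpha'$ are proportional, it follows because $\alpha V_2$ has no zero entry. ∎

**Lemma 7.** *Let $\theta_k\in\mathbb R^d$. Let $\mathbb L$ be the field of all finite limits $\lim_kg(\theta_k)$, where $g$ is a rational function over $\mathbb F$ that is defined at $\theta_k$ for large $k$. Then $\operatorname{trdeg}(\mathbb L/\mathbb F)\le d$. If equality holds, a subsequence of $\theta_k$ converges to a point whose coordinates are algebraically independent over $\mathbb F$.*

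*Proof.* Rational functions with algebraically independent limits are algebraically independent. This proves the inequality.

In the case of equality, choose $d$ such functions $g=(g_1,\dots,g_d)$. They form a transcendence basis. Every nonzero polynomial $p$ over $\mathbb F$ therefore satisfies an identity $\sum_{i=0}^rq_i(g)p^i=0$, where the $q_i$ are polynomials over $\mathbb F$ and $q_0,q_r\ne0$. Along $\theta_k$ all the coefficients converge, and the first and last have nonzero limits. Thus $p(\theta_k)$ is eventually bounded, and bounded away from zero.

Applied to the coordinates, this gives a convergent subsequence. Applied to all $p$, it shows that the limit is a zero of no nonzero polynomial over $\mathbb F$. ∎

**Lemma 8.** *Let $M\ge3$, and let $U,V$ be generic tuples of depth $n$. Let $\lambda$ be an invertible matrix with $\lambda E=E$ for all $E\in\mathcal E_1$. Put $u=\lambda^{-1}\circ G[U]$ and $v=G[V]$. If $v\circ u^{-1}$ preserves $\mu$, then $U$ is equivalent to $(TV_{n+1},V_n,\dots,V_1)$ for some invertible $T$.*

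*Proof.* We use induction on $n$. The case $n=0$ is trivial. Let $n\ge1$, and let $S$ be the zero set of a neuron in the first layer of $v$.

**Part 1: $S$ is a first-layer wall of $U$.** Suppose not. In the coordinates $U_1z$, the normal of $S$ has at least two nonzero entries. Hence $S$ meets at least $2^{M-1}\ge4$ open orthants. Each orthant determines a matrix $\Lambda_1$, and two distinct such matrices are proportional only if they are $I$ and $bI$. We can thus choose two orthants that meet $S$ and have non-proportional matrices.

Fix either orthant. We claim that $S$ has a normal $\alpha U_2\Lambda_1U_1$, with $\alpha$ a nonzero row over $\mathbb F(U_3,\dots,U_{n+1})$. This is immediate if $S$ is a wall of layer $i\ge2$ for a pattern that begins with $\Lambda_1$.

Otherwise, choose a point of $S$ in the orthant that avoids all those walls and at which $v$ is a crease. It lies in a cell $P_s(U)$ whose pattern begins with $\Lambda_1$. Near its image, $v\circ u^{-1}$ is a $\mu$-preserving crease to a hyperplane outside $\mathcal E$, by Lem. 6(b). Therefore $E=\lambda^{-1}L_s(U)S$ belongs to $\mathcal E_1$. Since $\lambda E=E$, the row $\xi_EL_s(U)$ is a normal of $S$, and it has the claimed form.

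The two orthants give proportional normals, contrary to Lem. 6(c).

**Part 2: the two neurons that vanish on $S$ have the same positive side.** Choose a point of $S$ at which both $u$ and $v$ are creases. If the positive sides are opposite, then $v\circ u^{-1}$ is a crease with determinant ratio $b^{\pm2}$, and it goes to a hyperplane outside $\mathcal E$. Its initial hyperplane $E$ is thus in $\mathcal E_1$. But then the crease of $G[U]$ goes to $\lambda E=E\in\mathcal E$, contrary to Lem. 6(b).

Applying both parts to all $M$ neurons gives $U_1=\tau V_1$ for an invariant $\tau$. The common layer $\sigma^{-1}\circ V_1$ cancels in $v\circ u^{-1}$. The tuples $(U_{n+1},\dots,U_3,U_2\tau)$ and $(V_{n+1},\dots,V_2)$ are generic, so the induction hypothesis completes the proof. ∎

## D Proof of Thm. 1

Write $v=y^{-1}=G[V]$ and $\mu_B=y\circ\mu$. All entries of $V$ are algebraically independent over $\mathbb F$. The measure $\mu_B$ has full support, and it gives no mass to affine hyperplanes whenever $\mu$ does not.

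### D.1 Limits of Low Discrepancy Mappings

A tuple of depth $n'$ is *normalized* if every row of its first $n'$ matrices has maximum norm one. Rescaling the layers in order makes every tuple equivalent to a normalized one. After fixing one entry $\pm1$ in each of these rows, there remain
$$d(n')=M^2+n'(M^2-M)$$
*free coordinates*. The original tuple is a rational function of its free coordinates and the $n'M$ scale factors. In particular, the $d(n)$ free coordinates of the normalization $\bar V$ of $V$ are algebraically independent over $\mathbb F$.

Conversely, suppose that the free coordinates of a normalized tuple are algebraically independent over $\mathbb F$. Rescale it by $n'M$ further algebraically independent positive numbers. The resulting equivalent tuple has algebraically independent entries, since the free coordinates and the scale factors can be recovered from it rationally.

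**Lemma 9.** *Let $f_k=G[U^k]^{-1}$, where the $U^k$ are normalized tuples of depth at most $n$. Assume one of the following:*

*(i) the sequence is constant and $f_k\circ D_A=y\circ D_A$;*

*(ii) $D_A$ gives no mass to hyperplanes and $f_k\circ D_A\to y\circ D_A$ weakly.*

*Then a subsequence of $U^k$ has depth $n$ and converges to a tuple equivalent to $(LV_{n+1},V_n,\dots,V_1)$, for some $L\in\operatorname{Sym}(D_A)$.*

*Proof.* Passing to a subsequence, we may assume that the depth $n'$ and the positions and signs of the fixed entries do not depend on $k$.

**Part 1: limit cells.** We find a subsequence on which the unit normals of all walls converge. The limits define *limit walls* and, by the same strict inequalities as before, open cones $P_s$. These cones cover the complement of the limit walls. We claim that, on a further subsequence, whenever $P_s\ne\emptyset$ the matrices $L_s(U^k)$ converge to an invertible matrix $L_s$, and
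$$\mu(L_sZ)=\mu_B(Z)=\mu(v(Z))\quad\text{for every Borel set }Z\subset P_s.\tag{4}$$

In case (i) this is immediate. In case (ii), put $T_k=L_s(U^k)^{-1}$ and $Q_s^k=L_s(U^k)P_s(U^k)$. We may assume that the unit normals defining $Q_s^k$ also converge, and that their limits define an open cone $Q_s$. We have
$$T_k\circ(\mu|_{Q_s^k})=(f_k\circ\mu)|_{P_s(U^k)}.$$
The indicators of the cones converge locally uniformly off finitely many hyperplanes, which are null for $\mu$ and $\mu_B$. Hence $\mu|_{Q_s^k}\to\mu|_{Q_s}$ in total variation, and the right-hand side tends weakly to $\mu_B|_{P_s}$. In particular, $\mu(Q_s)=\mu_B(P_s)>0$.

If the $T_k$ were unbounded, then on a subsequence $\|T_k\|\to\infty$ and $T_k/\|T_k\|$ would have a nonzero limit. This would give $\|T_kx\|\to\infty$ for $\mu$-almost every $x$, contrary to tightness. Thus a subsequence converges to a matrix $T$ with $T\circ(\mu|_{Q_s})=\mu_B|_{P_s}$. This measure is not carried by a hyperplane, so $T$ is invertible. With $L_s=T^{-1}$, convergence of the normals gives $Q_s=L_sP_s$, and Eq. 4 follows.

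We do not assume that the maps $L_s$ fit together continuously.

**Part 2: hyperplanes that the competitor must encode.** For each neuron $(i,j)$ of $v$, choose one of its creases from Lem. 6(a), and let $S_{ij}$ be the initial hyperplane.

For each $E\in\mathcal E_1$, choose a $\mu$-preserving crease $\phi_E$ from $E$ to a hyperplane outside $\mathcal E$. By Lem. 6(a,b), the images under $v$ of the zero sets of the neurons meet $E$ in dimension at most $M-2$. Some point of $E$ in the domain of $\phi_E$ therefore lies in the image of a cell $P_t(V)$. Put $S_E=L_t(V)^{-1}E$.

We claim that each of the hyperplanes $S=S_{ij}$ and $S=S_E$ satisfies:
$$S\text{ is a limit wall,}\quad\text{or}\quad L_sS\in\mathcal E_1\text{ for some }s\text{ with }P_s\ne\emptyset.\tag{5}$$
Indeed, each was selected together with a relatively open piece. If $S$ is not a limit wall, this piece meets some $P_s$. By Eq. 4, either $v\circ L_s^{-1}$ (for $S_{ij}$) or $\phi_E\circ v\circ L_s^{-1}$ (for $S_E$) restricts to a $\mu$-preserving crease from $L_sS$ to a hyperplane outside $\mathcal E$. This proves Eq. 5.

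**Part 3: these hyperplanes nearly determine the target.** Let $\mathbb K$ be the countable field generated over $\mathbb F$ by the ratios of the coordinates of the normals of all $S_{ij}$ and $S_E$. Define
$$\mathcal M=\{\lambda\in\mathbb R^{M\times M}:\ \xi_E\lambda\in\mathbb R\xi_E\text{ for all }E\in\mathcal E_1\},\qquad\kappa=\dim\mathcal M.$$
This linear space contains $I$ and is defined over $\mathbb F$.

The hyperplane $S_{ij}$ has a normal $e_j\bar V_i\Lambda_{i-1}\bar V_{i-1}\cdots\Lambda_1\bar V_1$, and the row $e_j\bar V_i$ has an entry $\pm1$. By induction on $i$, all entries of $\bar V_1,\dots,\bar V_n$ lie in $\mathbb K$. The normal of $S_E$ then shows that $\xi_E\bar V_{n+1}$ is proportional to a nonzero row $\zeta_E$ over $\mathbb K$. Consequently, $\bar V_{n+1}$ lies in
$$\{Y:\ \xi_EY\in\mathbb R\zeta_E\text{ for all }E\in\mathcal E_1\}=\mathcal M\bar V_{n+1},$$
which is a linear space of dimension $\kappa$ defined over $\mathbb K$. It follows that
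$$\operatorname{trdeg}(\mathbb K/\mathbb F)\ge d(n)-\kappa.\tag{6}$$

**Part 4: the competitor is generic.** Fix a basis of $\mathcal M$ with entries in $\mathbb F$. Choose $\lambda\in\mathcal M$ whose $\kappa$ coordinates are algebraically independent over the countable field generated by $\mathbb K$ and the entries of all the $L_s$. The determinant is a nonzero polynomial on $\mathcal M$, so $\lambda$ is invertible. Thus $\lambda E=E$ for all $E\in\mathcal E_1$.

Let $\theta_k\in\mathbb R^{d(n')}$ be the free coordinates of $(\lambda U^k_{n'+1},U^k_{n'},\dots,U^k_1)$, and let $\mathbb L$ be the field of Lem. 7. It contains the coordinate ratios of the normals of the limit walls, and it contains the entries of each $\lambda L_s$. For $E\in\mathcal E_1$ we have $L_s^{-1}E=(\lambda L_s)^{-1}E$. Eq. 5 therefore gives $\mathbb K\subset\mathbb L$.

For any $s$ with $P_s\ne\emptyset$, the entries of $\lambda L_s$ have transcendence degree $\kappa$ over $\mathbb K(L_s)$, and hence at least $\kappa$ over $\mathbb K$. By Eq. 6 and Lem. 7,
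$$d(n)\le\operatorname{trdeg}(\mathbb L/\mathbb F)\le d(n').$$
Hence $n'=n$, and a subsequence of $\theta_k$ converges to a point with algebraically independent coordinates. Let $U$ be the corresponding normalized list of matrices. Their determinants are polynomials in the free coordinates that are nonzero at $\theta_k$. They are therefore nonzero at the limit, so $U$ is a tuple. As observed before the lemma, $U$ is equivalent to a generic tuple.

**Part 5: identification of the limit.** The networks $f_k$ converge pointwise to $u^{-1}$, where $u=\lambda^{-1}\circ G[U]$. Thus $u^{-1}\circ D_A=y\circ D_A$, and $v\circ u^{-1}$ preserves both $D_A$ and $\mu$. By Lem. 8, the limit of $U^k$ is equivalent to $(LV_{n+1},V_n,\dots,V_1)$ for an invertible $L$. Finally, $v\circ u^{-1}=L^{-1}$, so $L\in\operatorname{Sym}(D_A)$. ∎

### D.2 Proof of Thm. 1(a)

Apply Lem. 9(i) to a normalization of the inverse tuple of $W'$, and invert the resulting equivalence. ∎

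### D.3 Proof of Thm. 1(b)

We first show that there is $c$ with the following property. If $0<\epsilon_0\le1/c$, $C(h)\le n$ and $\operatorname{disc}(h\circ D_A,y\circ D_A)\le2\epsilon_0$, then $C(h)=n$ and Eq. 2 holds.

Suppose that this fails for every $c=k\in\mathbb N$, as witnessed by a network $f_k$ and a number $\epsilon_k\le1/k$. The discrepancy is discriminating, so $f_k\circ D_A\to y\circ D_A$ weakly. Apply Lem. 9(ii) to minimal decompositions. On a subsequence $C(f_k)=n$, so it is Eq. 2 that fails.

**Part 1: a nonzero limiting direction.** We may replace tuples by equivalent ones and precompose $f_k$ with members of $\operatorname{Sym}(D_A)$. Neither operation affects $f_k\circ D_A$ or the failure of Eq. 2. By Lem. 9, we can thus arrange that $f_k^{-1}=G[U^k]$ with $U^k\to V$. Rescaling by factors that tend to one, we can also arrange that corresponding rows of $U_i^k$ and $V_i$ have equal Euclidean lengths for $i\le n$.

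Let $\mathfrak s$ be the space of matrices $Y$ with $\int\nabla\varphi\cdot Yx\,dD_A=0$ for all $\varphi\in C_c^\infty(\mathbb R^M)$. Differentiating $\int\varphi\circ e^{tY}dD_A$ shows that $e^Y\in\operatorname{Sym}(D_A)$ for $Y\in\mathfrak s$. Write $U^k_{n+1}V_{n+1}^{-1}=e^{Y_k}e^{Z_k}$, where $Y_k\in\mathfrak s$ and $Z_k\in\mathfrak s^\perp$ tend to zero. After precomposing $f_k$ with $e^{Y_k}$, we have $U^k_{n+1}=e^{Z_k}V_{n+1}$.

Put $r_k=\|U^k-V\|$. Inversion of tuples is locally Lipschitz, so the failure of Eq. 2 gives $r_k>0$ and $\epsilon_k=o(r_k)$. On a subsequence,
$$(U^k-V)/r_k\to\dot V\ne0.$$
Here $\dot V_{n+1}=ZV_{n+1}$ with $Z\in\mathfrak s^\perp$. For $i\le n$, each row of $\dot V_i$ is orthogonal to the corresponding row of $V_i$.

**Part 2: this direction preserves the source.** Let $\dot v$ and $\dot y$ be the derivatives of $v$ and $y$ in this direction. They exist off finitely many hyperplanes and are positively homogeneous. Put $\eta=\dot v\circ y$. Differentiating $v\circ y=\mathrm{Id}$ gives $\dot y=-(Dy)\eta$, where $Dy$ is the Jacobian matrix of $y$.

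For $\varphi\in C_c^\infty$, Def. 1 gives $\int(\varphi\circ f_k-\varphi\circ y)\,dD_A=o(r_k)$. The integrands are supported in a fixed ball and are uniformly $O(r_k)$. By dominated convergence,
$$\int\nabla\varphi(y(x))\cdot\dot y(x)\,dD_A(x)=0.\tag{7}$$
Applying Eq. 7 to the dilates of $\varphi$ and averaging gives the same identity for $\mu$. By mollification, it extends for $\mu$ to all $\varphi\in\mathcal T$. Taking $\varphi=\psi\circ v$, we obtain
$$\int\nabla\psi\cdot\eta\,d\mu=0\quad\text{for all }\psi\in\mathcal T.\tag{8}$$
If $\psi\in C_c^\infty$, then $\psi\circ v$ is smooth off finitely many linear hyperplanes, which are null for $y\circ D_A$. Mollification in Eq. 7 therefore also gives
$$\int\nabla\psi\cdot\eta\,dD_A=0\quad\text{for all }\psi\in C_c^\infty.\tag{9}$$

**Part 3: the direction vanishes.** Suppose that $\dot V_i\ne0$ for some $i\le n$. Take the least such $i$ and a nonzero row $e_j\dot V_i$. Work near a crease of neuron $(i,j)$, and let $w$ be the input to the matrix $V_i$. Locally $w$ is an invertible linear function of the network input, and its derivative in the direction $\dot V$ is zero.

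Let $T$ be the matrix by which the layers after the $i$th activation act locally, and let $\Lambda^\pm$ be the patterns of layer $i$ on the two sides. Then
$$v=T\sigma^{-1}(V_iw),\qquad\dot v=\dot T\sigma^{-1}(V_iw)+T\Lambda^\pm\dot V_iw.$$
The final hyperplane of the crease has normal $\nu=e_jT^{-1}$, and it lies outside $\mathcal E_0$ by Lem. 6(b). The field $\eta$ is linear on each side of it. The first term of $\dot v$ is continuous, so the jump of $\nu\eta$ is $(1-b)e_j\dot V_iw$.

By Eq. 8 and Lem. 5, this jump is zero. On the crease, $w$ ranges over an open subset of $\ker(e_jV_i)$. Hence $e_j\dot V_i$ is proportional to $e_jV_i$. The two rows are also orthogonal, so $e_j\dot V_i=0$, a contradiction.

Thus $\dot V_1=\dots=\dot V_n=0$, and $\eta(x)=Zx$. Eq. 9 gives $Z\in\mathfrak s$, so $Z=0$. This contradicts $\dot V\ne0$ and proves the existence of $c$.

**Part 4: the covering number.** Let $\operatorname{disc}(y\circ D_A,D_B)\le\epsilon_0\le1/c$. The network $y$ shows that $C^{\epsilon_0}_{A,B}\le n$. Every $h\in H_{\epsilon_0}(A,B)$ satisfies $\operatorname{disc}(h\circ D_A,y\circ D_A)\le2\epsilon_0$, so it has complexity $n$ and satisfies Eq. 2.

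The tuple $(W'_{n+1},\dots,W'_2,W'_1L^{-1})$ is then a minimal decomposition of $h$. As $L$ preserves $D_A$, its $i$th layer has distribution $F_i[W']\circ D_A$. This is within $\omega(c\epsilon_0)$ of $F_i[W]\circ D_A$. By the triangle inequality, any two members of $H_{\epsilon_0}(A,B)$ are related at level $2\omega(c\epsilon_0)$. ∎

## E Proof of Thm. 2

Let $\mathcal C_n$ be the set of all networks of complexity $n$. Define $f\simeq^D_\delta g$ as in Def. 3, but comparing only the layers $i\le n$. The next lemma adapts the perturbation argument of GWB. We apply it to $f^{-1}\circ f$ for an arbitrary network $f$.

**Lemma 10.** *Let $M\ge3$ and $n\ge1$, and let $\operatorname{disc}_\ell$ be continuous at $D$. For all $\epsilon>0$ and $\delta>\epsilon_2>0$,*
$$\mathrm N(\mathcal C_n,\simeq^D_\delta)\le\mathrm N\big(\operatorname{DPM}_\epsilon(D;2n),\sim^D_{\epsilon_2}\big).$$

*Proof.* For each $f\in\mathcal C_n$, fix a minimal decomposition $W^f$. Following it by a decomposition of $f^{-1}$ gives a tuple of depth $2n$ that represents the identity and whose first $n$ matrices are $W^f_1,\dots,W^f_n$. Perturb this tuple to a tuple $Z^f$ to which Cor. 1 applies. By continuity, we can ensure that $\Pi_f=F[Z^f]$ lies in $\operatorname{DPM}_\epsilon(D;2n)$ and that
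$$\operatorname{disc}(F_i[Z^f]\circ D,F_i[W^f]\circ D)\le(\delta-\epsilon_2)/2\quad\text{for }i\le n.$$

Suppose that $\Pi_f\sim^D_{\epsilon_2}\Pi_g$. By Cor. 1, the witnessing decompositions are equivalent to $Z^f$ and $Z^g$, through invariants $\tau_i$ and $\tau_i'$. Invariance of the discrepancy and the triangle inequality give
$$\operatorname{disc}(\tau_i\circ F_i[W^f]\circ D,\ \tau_i'\circ F_i[W^g]\circ D)\le\delta\quad\text{for }i\le n.$$
These are the partial maps of tuples equivalent to $W^f$ and $W^g$, so $f\simeq^D_\delta g$. Any admissible partition of the DPMs therefore pulls back under $f\mapsto\Pi_f$ to an admissible partition of $\mathcal C_n$. ∎

**Proof of Thm. 2(a).** The output distributions of any $h,h'\in H_{\epsilon_0}(A,B)$ are within $2\epsilon_0<\epsilon_1$ of each other. This settles the case $n=0$, since the identity is a DPM.

For $n\ge1$, put $\delta=\epsilon_1-2\epsilon_0$. Then $h\simeq^{D_A}_\delta h'$ implies $h\sim^{D_A}_{\epsilon_1}h'$, and Lem. 10 gives the bound for $D=D_A$.

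Now suppose that $h^{-1}\simeq^{D_B}_\delta(h')^{-1}$, as witnessed by $U,U'$. Invert these decompositions using $\sigma^{-1}(z)=-\sigma(-z/a)$. We obtain minimal decompositions $W,W'$ of $h,h'$ with
$$F_i[W]=(-\sigma/a)\circ F_{n+1-i}[U]\circ h\quad\text{for }i\le n,$$
and likewise for $W'$. Invariance and the triangle inequality give
$$\operatorname{disc}(F_i[W]\circ D_A,F_i[W']\circ D_A)\le\epsilon_0+\delta+\epsilon_0=\epsilon_1.$$
Hence $h\sim^{D_A}_{\epsilon_1}h'$. Pulling back partitions under $h\mapsto h^{-1}$ and applying Lem. 10 gives the bound for $D=D_B$. ∎

**Proof of Thm. 2(b).** Fix $\delta\in(\epsilon_2,1)$. By Lems. 1 and 10, it suffices to find infinitely many members of $\mathcal C_n$ that are pairwise unrelated under $\simeq^D_\delta$.

We first show that there is $R>1$ such that every invertible $T$ with $\operatorname{disc}(D,T\circ D)\le\delta$ satisfies $\|T\|,\|T^{-1}\|\le R$ in operator norm. By invariance, it is enough to bound $\|T\|$. Suppose that $\|T_k\|\to\infty$ and that $T_k/\|T_k\|$ converges. Use the discriminators $2t_kI$ and $t_kI$, with $t_k=\|T_k\|^{-1/2}$. Their expected loss tends to $0$ under $D$ and to $1$ under $T_k\circ D$. Thus the discrepancy tends to $1$, which proves the claim.

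Define $\rho(T)=|\det T|/\prod_j\|e_jT\|$. This quantity is unchanged under left multiplication by invariants, and it takes arbitrarily small positive values on open sets. Choose tuples $W^k$ of depth $n$ that satisfy Cor. 1 and
$$\rho(W_1^{k+1})<R^{-2M}\rho(W_1^k).$$

Suppose that $F[W^k]\simeq^D_\delta F[W^l]$ with $k<l$. By identifiability and invariance, there are invariants $\tau,\tau'$ such that $T=(\tau W_1^k)^{-1}\tau'W_1^l$ satisfies $\operatorname{disc}(D,T\circ D)\le\delta$. Hence
$$\rho(W_1^l)=\rho(W_1^kT)\ge R^{-2M}\rho(W_1^k),$$
which contradicts the choice of the tuples. ∎
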